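\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Remark}{Remark}

\def\S{\mathbb{S}}
\def\U{\mathbb{U}}
\def\W{\mathbb{W}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\P{\mathbb{P}}
\def\M{\mathbb{M}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\I{\mathbf{I}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}

\begin{document}

\title{Equivalent Conditions for the Existence of Optimal Policies under Incomplete Information: Compact Actions and Borel Trajectory Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the existence of optimal policies for Markov decision processes with incomplete information, Borel state and observation spaces, and a compact action set. Neither continuity in the states nor the existence of densities is assumed. Costs may depend on the whole trajectory; they are measurable in states and observations and continuous in actions. We prove that optimal policies exist for all priors and all such bounded finite-horizon costs if and only if an open-loop condition holds. The condition is that, for every prior and every fixed sequence of later actions, the law of the trajectory is setwise continuous in the first action, and the posterior probabilities of the hidden trajectory are continuous in probability. It is also equivalent to compactness of the sets of strategic measures in Sch\"al's $ws^\infty$-topology. For nonnegative additive costs that are lower semicontinuous in actions, it yields optimality equations, convergence of value iteration, and stationary optimal policies. When the hidden state is a constant parameter, it is necessary already for time-dependent additive costs. Examples show that the condition cannot be restricted to bounded horizons, to reachable or finitely supported priors, or to the posterior of the current state.
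\end{abstract}

\section{Introduction}\label{s1}

A control problem with a hidden state can be rewritten as a completely observable problem whose states are posterior distributions \cite{As,BS,Rh,Yu}. This reduction needs only Borel measurability of the data, but it does not produce an optimal policy. The infimum may be unattained even on a compact action set, because actions $a_n$ may bring information that their limit does not. The continuity theory of nonlinear filters was developed largely to exclude this possibility.

This paper considers a \emph{Markov Decision Process with Incomplete Information (MDPII)} with a Borel set $\W$ of hidden states, a Borel set $\Y$ of observations, a compact metric set $\A$ of actions, and an arbitrary Borel transition probability $P(dw_{t+1}dy_{t+1}|w_t,y_t,a_t).$ Partially Observable Markov Decision Processes (POMDPs), Bayesian control with an unknown parameter, and completely observable processes are particular cases.

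For completely observable processes there are two classical existence theories \cite{Sch}. The first assumes weak continuity of the transition probability in the state and the action, and semicontinuous costs. The second assumes setwise continuity in the action only, and allows costs that are merely measurable in the states.

The first theory has been carried over to incomplete information. Hern\'andez-Lerma \cite{HL} assumed continuity of the Bayes update. Feinberg, Kasyanov, and Zgurovsky \cite{FKZ} showed that the filter is weakly continuous if the observation law is setwise continuous and the update satisfies a weaker property, Assumption (H). They verified both for weakly continuous transitions and observation channels continuous in total variation. Kara, Saldi, and Y\"uksel \cite{KSY} treated transitions continuous in total variation with control-free channels. Both classes of models are semi-uniform Feller \cite{FKZSIAM,FKZJOT}. Feinberg and Kasyanov \cite{FK} proved that this property can be tested on countably many functions, and discussed which of the known conditions are necessary for it. For the existence of optimal policies, all these results provide sufficient conditions, and they involve continuity in the hidden state or in the prior.

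To our knowledge, the second theory has no general counterpart in the literature. It cannot be applied to the belief process, whose transition probability fails to be setwise continuous in simple models \cite{SYL}. The change-of-measure approach \cite{Yuk} needs a dominating distribution for the observations, which excludes, for example, exact observation of a continuously distributed coordinate of the state. In one-stage problems the optimal cost is, in general, only upper semicontinuous under setwise convergence of channels \cite{YL}.

This paper supplies the counterpart, with a hypothesis that is necessary and sufficient. Fix a prior and a deterministic sequence of actions, and perturb the first action. Assumption~\ref{Ass} requires that the law of the trajectory change continuously on every Borel set, and that posterior probabilities of the hidden trajectory change continuously in probability. We show that this is equivalent to the existence of optimal policies for all priors and all bounded finite-horizon trajectory costs that are continuous in actions. It is also equivalent to compactness of the sets of strategic measures. The assumption is a version of the pair of hypotheses in \cite{FKZ} in which the prior is held fixed, several steps are taken, and all Borel sets of hidden trajectories are tested. The relevance of continuity of conditional distributions to sequential decisions goes back to Jordan \cite{Jor} and Hellwig \cite{Hel}.

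The difficult implication is sufficiency. A perturbed action may leave a fine oscillation in the law of the hidden state, and a feedback policy may later select an action that reads exactly this oscillation. Assumption~\ref{Ass} mentions neither feedback nor simultaneous changes of several actions. For a single prior it is indeed insufficient. We obtain the missing uniformity from its validity for \emph{all} priors, by a Baire category argument on a space of priors.

Two restrictions should be stated. First, the proof of necessity uses costs that depend on past hidden states. For additive costs alone, Assumption~\ref{Ass} is sufficient, and it is necessary when the hidden state is constant, but it is not necessary in general. Second, setwise continuity excludes deterministic motions that depend continuously and nontrivially on the action. Thus, as in the completely observable case, neither of the two theories contains the other.

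Section~\ref{s2} introduces the relevant convergence of measures and proves the category theorem. Section~\ref{s3} contains the main result, Theorem~\ref{th:main}, and its consequences for additive costs. Section~\ref{s4} treats particular models and gives counterexamples.

\section{Bayes Convergence of Measures}\label{s2}

A \emph{Borel space} $\S$ is a Borel subset of a Polish space. We write $\B(\S)$ for its Borel sets, $\M(\S)$ for the finite nonnegative measures, and $\P(\S)$ for the probability measures. The total variation norm is $\|\cdot\|,$ and $gM$ is the measure with density $g$ with respect to $M.$ Measures $M_n$ converge \emph{setwise} to $M$ if $\int f\,dM_n\to\int f\,dM$ for all bounded Borel $f.$ We use three standard facts.

\begin{itemize}
\item[(F1)] Let $M_n\to M$ setwise. If a finite measure $\nu$ dominates all $M_n,$ then the densities $dM_n/d\nu$ are uniformly integrable. A uniformly integrable sequence $\varphi_n\ge0$ has a subsequence converging weakly in $L^1(\nu),$ and $\sup_n\int\Theta(\varphi_n)d\nu<\infty$ for some nondecreasing $\Theta\ge0$ with $\Theta(r)/r\to\infty$ \cite[Sections 4.5--4.7]{Bog}. Also, a single $M$-null set carries the singular parts of all $M_n$ with respect to $M,$ so these parts tend to zero in total variation.
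\item[(F2)] Measures on a product of Borel spaces that depend in a Borel way on a parameter have conditional distributions that are jointly Borel in the condition and the parameter \cite[Proposition 7.27]{BS}.
\item[(F3)] If an extended real-valued Borel function on the product of a Borel space and a compact metric space is lower semicontinuous in the second variable, then its minimum in this variable is Borel and is attained by a Borel selector \cite{BP}.
\end{itemize}

Let $\S_1$ and $\S_2$ be Borel spaces, regarded as \emph{hidden} and \emph{observed}, respectively. For $M\in\M(\S_1\times\S_2)$ we fix a conditional distribution $\Phi(ds_1|s_2)$ and put $M[f](s_2):=\int f(s_1,s_2)\Phi(ds_1|s_2).$ For bounded Borel $f$ let
\[
\Gamma(M,f):=\sup_{D\in\B(\S_2)}\int_{\S_1\times D}f\,dM=\int M[f]^+dM.
\]
This is the value of the right to accept or decline the payoff $f$ after seeing $s_2.$ For bounded Borel $g\ge0,$
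\begin{equation}\label{eq:basic}
|\Gamma(M,f)-\Gamma(M',f)|\le\|M-M'\|\sup|f|,\qquad \Gamma(gM,f)=\Gamma(M,gf).
\end{equation}

\begin{definition}
Measures $M_n\in\M(\S_1\times\S_2)$ \emph{converge in the Bayes sense} to $M,$ written $M_n\Rightarrow M,$ if $\Gamma(M_n,f)\to\Gamma(M,f)$ for every bounded Borel $f$ on $\S_1\times\S_2.$
\end{definition}

Semi-uniform Feller continuity \cite{FKZJOT} asks that the supremum over $D$ of a difference of two integrals vanish, for continuous functions of $s_1.$ Here we ask only that the difference of the two suprema vanish, but for all bounded Borel functions. If $\S_2$ is a singleton, Bayes convergence is setwise convergence. The next theorem is modeled on the equivalences in \cite{FK}.

\begin{theorem}\label{th:equiv}
Put $d_n(f):=\int|M_n[f]-M[f]|\,dM_n,$ and let $\mathcal A$ be a countable algebra generating $\B(\S_1).$ The following conditions are equivalent:
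\begin{itemize}
\item[{\rm(a)}] $M_n\Rightarrow M;$
\item[{\rm(b)}] $M_n\to M$ setwise, and $d_n(f)\to0$ for every bounded Borel $f;$
\item[{\rm(c)}] $M_n\to M$ setwise, and $d_n(\I_{B\times\S_2})\to0$ for every $B\in\mathcal A.$
\end{itemize}
\end{theorem}

\begin{proof}
Let (a) hold. Nonnegative $f$ give setwise convergence. For $f_0:=f-M[f]$ we have $d_n(f)=\Gamma(M_n,f_0)+\Gamma(M_n,-f_0)\to0,$ which is (b). Conversely, $\Gamma(M_n,f)$ differs by at most $d_n(f)$ from $\int M[f]^+dM_n,$ so (b) implies (a).

Clearly (b) implies (c). Under (c), the seminorms $d_n$ satisfy $\limsup_n d_n(f)\le2\int|f|dM$ and $d_n(\I_{B\times D})\le d_n(\I_{B\times\S_2}).$ Linear combinations of the functions $\I_{B\times D},$ $B\in\mathcal A,$ $D\in\B(\S_2),$ are dense in $L^1(M),$ and (b) follows.
\end{proof}

In particular, (b) and (c) do not depend on the chosen conditional distributions. Bayes convergence survives a further observation that has a likelihood function.

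\begin{theorem}\label{th:dom}
Let $M_n\Rightarrow M,$ and let $\Psi$ be a stochastic kernel on a product $\S_3\times\S_4$ of Borel spaces given $\S_1\times\S_2.$ Suppose that $\Psi(\S_3\times\,\cdot\,|s_1,s_2)\ll\lambda(\,\cdot\,|s_2)$ for all $s_1,s_2,$ where $\lambda$ is a stochastic kernel. Then $M_n\otimes\Psi\Rightarrow M\otimes\Psi,$ with $(s_1,s_3)$ hidden and $(s_2,s_4)$ observed.
\end{theorem}

\begin{proof}
Drawing $s_4$ from $\lambda(\,\cdot\,|s_2)$ does not change the conditional distribution of $s_1.$ Hence $M_n\otimes\lambda\Rightarrow M\otimes\lambda$ by Theorem~\ref{th:equiv}(c). Let $p(s_1,s_2,s_4)$ be a jointly Borel density of $\Psi(\S_3\times\,\cdot\,|s_1,s_2)$ with respect to $\lambda(\,\cdot\,|s_2).$ By \eqref{eq:basic}, multiplication by $\min\{p,L\}$ preserves Bayes convergence. The omitted mass $\int(p-L)^+d(M_n\otimes\lambda)$ converges, as $n\to\infty,$ to $\int(p-L)^+d(M\otimes\lambda),$ which is small for large $L.$ Thus multiplication by $p$ preserves it too. Finally, $s_3$ can be integrated out of any test function by means of its conditional distribution under $\Psi,$ which does not depend on $n.$
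\end{proof}

Without domination this conclusion may fail. The next two theorems replace it. The first says that the property of preserving a given convergence of priors passes to limits of kernels.

\begin{theorem}\label{th:closed}
Let $z_n\to z$ setwise in $\M(\U),$ where $\U$ is a Borel space, and let $\Psi^0,\Psi^1,\ldots$ be stochastic kernels on $\S_1\times\S_2$ given $\U.$ Regard $\U\times\S_1$ as hidden. Suppose that
\[
z\otimes\Psi^k\Rightarrow z\otimes\Psi^0\ \ (k\to\infty),\qquad
z_n\otimes\Psi^k\Rightarrow z\otimes\Psi^k\ \ (n\to\infty)\ \text{ for each }k\ge1.
\]
Then $z_n\otimes\Psi^0\Rightarrow z\otimes\Psi^0.$
\end{theorem}

\begin{proof}
By (F1) and \eqref{eq:basic} we may assume that $z_n=\zeta_nz.$ Put
\[
M^k:=z\otimes\Psi^k,\qquad \nu:=\sum_{k\ge0}2^{-k}M^k,\qquad p_k:=dM^k/d\nu\le2^k.
\]
The marginal of $\nu$ on $\U$ is $2z,$ so the $\zeta_n$ are uniformly $\nu$-integrable. Let $r_{n,k}:=\nu[\zeta_np_k]/\nu[p_k],$ where $0/0:=0.$ For $k\ge1$ and bounded Borel $f,$ Theorem~\ref{th:equiv}(b) says that
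\begin{equation}\label{eq:ratio}
\nu[\zeta_np_kf]-r_{n,k}\,\nu[p_kf]\to0\quad\text{in }L^1(\nu).
\end{equation}
Taking $(k,f)=(i,p_l)$ and $(k,f)=(l,p_i),$ we see that $r_{n,i}-r_{n,l}\to0$ in measure on $\{\nu[p_ip_l]>0\}$ for $i,l\ge1.$

Let $O_i:=\{\nu[p_0p_i]>0\}\subset\S_2.$ Fix $i,j\ge1,$ and let $D$ be the part of $O_i\cap O_j$ on which $\min\{\nu[p_lp_i],\nu[p_lp_j]\}=0$ for all $l\ge1.$ For every $l\ge0,$
\[
\int\I_D\min\{\nu[p_lp_i],\nu[p_lp_j]\}\,d\nu=\int\I_Dp_i\,dM^l-\Gamma\big(M^l,\I_D(p_i-p_j)\big).
\]
This quantity is zero for $l\ge1.$ Since $M^l\Rightarrow M^0,$ it is zero for $l=0,$ and so $D$ is null. Thus $O_i\cap O_j$ is covered, up to a null set, by countably many sets on each of which $r_{n,i}$ and $r_{n,j}$ can be compared with one $r_{n,l}.$ Hence $r_{n,i}-r_{n,j}\to0$ in measure on $O_i\cap O_j.$

Define $\kappa_n(s_2):=r_{n,i}(s_2)$ for the least $i\ge1$ with $s_2\in O_i,$ and $\kappa_n(s_2):=0$ if there is no such $i.$ Then, for all $i\ge1$ and bounded Borel $f,$
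\begin{equation}\label{eq:kappa}
\nu[\zeta_np_ip_0f]-\kappa_n\,\nu[p_ip_0f]\to0\quad\text{in measure}.
\end{equation}
Indeed, on $O_i$ this follows from \eqref{eq:ratio}, and outside $O_i$ both terms vanish.

Let $F_m:=\{p_1+\cdots+p_m\ge1/m\}.$ Its indicator is a combination of $p_1,\ldots,p_m$ with bounded Borel coefficients, so \eqref{eq:kappa} holds with $\I_{F_m}$ in place of $p_i.$ Apply it to $f_0:=f-(\I_{F_m}M^0)[f].$ The second term is then zero. Therefore $\nu[\zeta_n\I_{F_m}p_0f_0]\to0$ in measure and, by uniform integrability, in $L^1(\nu).$ By Theorem~\ref{th:equiv}(b),
\[
\zeta_n\I_{F_m}M^0\Rightarrow\I_{F_m}M^0\quad\text{for each }m.
\]
The sets $F_m$ increase to a set that carries every $M^l,$ $l\ge1,$ and hence carries $M^0.$ Uniform integrability gives $\sup_n\int(1-\I_{F_m})\zeta_n\,dM^0\to0$ as $m\to\infty,$ and \eqref{eq:basic} completes the proof.
\end{proof}

Let $\K(\U)$ be the class of functions on $\M(\U)$ of the form $V(\mu)=\inf_j\int\alpha_j\,d\mu$ with countably many Borel functions $\alpha_j:\U\to[0,1].$ The following theorem is the central tool of this paper. It derives joint lower semicontinuity from separate continuity. Category is used in the spirit of the proof of the Vitali--Hahn--Saks theorem and of Namioka's theorem \cite{Nam}. Category alone gives information near generic priors; a linear functional transfers it to the prescribed prior.

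\begin{theorem}\label{th:baire}
Let $V,V_1,V_2,\ldots\in\K(\U),$ and let $z_n\to z$ setwise in $\M(\U).$ Suppose that
\begin{itemize}
\item[{\rm(i)}] $\liminf_nV_n(\mu)\ge V(\mu)$ for every $\mu\in\M(\U);$
\item[{\rm(ii)}] $V(gz_n)\to V(gz)$ for every bounded Borel $g\ge0.$
\end{itemize}
Then $\liminf_nV_n(z_n)\ge V(z).$
\end{theorem}

\begin{proof}
Functions in $\K(\U)$ are $1$-Lipschitz in total variation, so by (F1) we may assume that $z_n=\zeta_nz.$ Pass to a subsequence along which $V_n(z_n)$ tends to its lower limit $\ell.$ Choose $\alpha^n$ among the functions defining $V_n$ so that $\int\alpha^ndz_n\to\ell.$ By (F1), along a further subsequence $\alpha^n\zeta_n\to\psi$ weakly in $L^1(z).$ Since $\zeta_n\to1$ weakly, $\psi$ can be taken Borel with values in $[0,1].$ Moreover, $\int\psi\,dz=\ell.$

Give $\U$ a Polish topology, with the same Borel sets, in which $\psi$ and the countably many functions defining $V,V_1,V_2,\ldots$ are continuous \cite[Section 13]{Kec}. In the corresponding weak topology $\M(\U)$ is Polish, and $V$ and all $V_n$ are upper semicontinuous. The graph of $V$ equals
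\[
\{(\mu,r):r\le V(\mu)\}\cap\bigcap_{j\ge1}\{(\mu,r):V(\mu)<r+1/j\},
\]
which is a $G_\delta$ set. Hence the topology $\tau$ generated by the weak topology and the function $V$ is Polish. Let $X$ be the $\tau$-closure of $\{gz:g\ge0\text{ is bounded and Borel}\}.$ Convergence in total variation implies $\tau$-convergence, so $X$ contains all finite measures that are absolutely continuous with respect to $z.$

Fix $\varepsilon>0.$ The sets
\[
F_k:=\{\mu\in X:\ V_n(\mu)\ge V(\mu)-\varepsilon\text{ for all }n\ge k\}
\]
are $\tau$-closed, and they cover $X$ by (i). The set
\[
O:=\Big\{\mu\in X:\ V(\mu)>V(z)-\varepsilon,\ \int\psi\,d\mu<\ell+\varepsilon\Big\}
\]
is open in $X$ and contains $z.$ By Baire's theorem, some $F_k\cap O$ has nonempty interior in $X.$ This interior contains a measure $gz$ with $g$ bounded. The measures $gz_n$ belong to $X$ and, by (ii), converge to $gz$ in $\tau.$ Thus $gz_n\in F_k$ for all large $n,$ and then
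\[
\int\alpha^ng\,dz_n\ge V_n(gz_n)\ge V(gz_n)-\varepsilon.
\]
In the limit, $\ell+\varepsilon>\int\psi g\,dz\ge V(gz)-\varepsilon>V(z)-2\varepsilon.$ Since $\varepsilon$ is arbitrary, $\ell\ge V(z).$
\end{proof}

\section{Existence of Optimal Policies for MDPIIs}\label{s3}

Let $\W$ and $\Y$ be Borel spaces, $(\A,\rho)$ a compact metric space, and $P$ a stochastic kernel on $\W\times\Y$ given $\W\times\Y\times\A.$ An \emph{initial condition} $(z,y)\in\P(\W)\times\Y$ prescribes the law of $w_0$ and the value of $y_0.$ A \emph{policy} $\pi$ is a sequence of Borel stochastic kernels $\pi_t(da_t|z,h_t),$ where $h_t=(y_0,a_0,\ldots,a_{t-1},y_t).$ The resulting law of the trajectory $(w_0,y_0,a_0,w_1,y_1,a_1,\ldots)$ is called a \emph{strategic measure}.

A \emph{cost} is a Borel function $C$ of the trajectory, and a policy is \emph{optimal} if it minimizes $\E^\pi C.$ We call $C$ \emph{regular} if it is bounded, depends on finitely many coordinates, and is continuous in each action uniformly in all the other arguments. We call $C$ \emph{admissible} if it is the limit of a nondecreasing sequence of regular costs. Every finite-horizon cost that is bounded below and lower semicontinuous in the vector $\va$ of actions is admissible, the value $+\infty$ being allowed. Indeed, by (F3) the costs
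\begin{equation}\label{eq:reg}
C^k(\,\cdot\,,\va):=\min\Big\{k,\ \min_{\vb}\Big[C(\,\cdot\,,\vb)+k\sum_t\rho(a_t,b_t)\Big]\Big\}
\end{equation}
are regular, and they increase to $C.$ Infinite sums of nonnegative admissible costs, and continuous nondecreasing functions of such sums, are admissible as well.

The \emph{$ws^\infty$-topology} is the coarsest topology on probability measures on trajectories that makes $M\mapsto\int C\,dM$ continuous for all bounded finite-horizon costs continuous in $\va.$ Sch\"al's theorem \cite{Sch}, see also \cite{Bal}, states the following. For a completely observable Markov decision process with Borel states, compact actions, and a transition probability setwise continuous in the action, the strategic measures with a given initial law form a compact set in this topology.

Let $\mu\in\M(\W^{t+1}),$ $y\in\Y,$ and $\va\in\A^T,$ where $t,T\ge0.$ Distribute $(w_0,\ldots,w_t)$ according to $\mu,$ put $y_t=y,$ and make $T$ transitions with the actions $\va.$ This gives a measure $P^{\va}_{\mu,y}$ on $\W^{t+T+1}\times\Y^T,$ whose first factor is hidden and whose second factor is observed. We call $T$ its \emph{length}. For $T=0$ it equals $\mu.$

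\begin{Assumption}\label{Ass}
For every initial condition $(z,y)$ and every finite, possibly empty, sequence of actions $\vb,$
\[
a_n\to a\quad\text{implies}\quad P^{a_n,\vb}_{z,y}\Rightarrow P^{a,\vb}_{z,y}.
\]
\end{Assumption}

By Theorem~\ref{th:equiv}, this assumption has two parts. First, $P(\,\cdot\,|w,y,a)$ is setwise continuous in $a$ for each $(w,y).$ Second, for every Borel set $B$ of hidden trajectories,
\begin{equation}\label{eq:post}
\int\big|P^{a_n,\vb}_{z,y}(B|y_1,\ldots,y_T)-P^{a,\vb}_{z,y}(B|y_1,\ldots,y_T)\big|\,dP^{a_n,\vb}_{z,y}\to0.
\end{equation}
The following theorem is the main result.

\begin{theorem}\label{th:main}
For an MDPII with Borel spaces $\W$ and $\Y$ and a compact metric action set $\A,$ the following conditions are equivalent:
\begin{itemize}
\item[{\rm(a)}] Assumption~\ref{Ass} holds;
\item[{\rm(b)}] for every regular cost and every initial condition there is an optimal policy;
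\item[{\rm(c)}] for every admissible cost there is a nonrandomized policy that is optimal for all initial conditions;
\item[{\rm(d)}] for every initial condition the set of strategic measures is compact in the $ws^\infty$-topology.
\end{itemize}
\end{theorem}

We need three lemmas. The first is an elementary fact about perturbed minimization.

\begin{lemma}\label{l:lsc}
Let $\varphi:\A\to\R$ be bounded. If $\varphi+g$ attains its infimum for every continuous $g\ge0,$ then $\varphi$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Fix $a,$ and let $\ell:=\lim_{r\downarrow0}\inf\{\varphi(b):\rho(a,b)\le r\}.$ The function $r\mapsto\sup\{(\ell-\varphi(b))^+:\rho(a,b)\le r\}$ is bounded and tends to zero as $r\downarrow0.$ It has a continuous majorant $\omega$ with $\omega(0)=0.$ For $g(b):=\rho(a,b)+\omega(\rho(a,b))$ we have $\varphi+g\ge\ell+\rho(a,\cdot)$ and $\inf(\varphi+g)=\ell.$ The infimum can be attained only at $a,$ so $\varphi(a)=\ell.$
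\end{proof}

For $\mu_n,\mu\in\M(\W^{t+1})$ and $y\in\Y,$ we write $\mu_n\to_y\mu$ if $P^{\va}_{\mu_n,y}\Rightarrow P^{\va}_{\mu,y}$ for every finite sequence $\va,$ including the empty one. This implies setwise convergence. By \eqref{eq:basic}, it also implies $g\mu_n\to_yg\mu$ for bounded Borel $g\ge0.$ Fix a countable dense set $\A_0\subset\A.$

\begin{lemma}\label{l:dense}
Let Assumption~\ref{Ass} hold. Then:
\begin{itemize}
\item[{\rm(i)}] for all $\mu\in\M(\W^{t+1})$ and $y\in\Y,$ the measure $P^{\va}_{\mu,y}$ is continuous in the Bayes sense in each coordinate of $\va$ separately;
\item[{\rm(ii)}] to verify that $\mu_n\to_y\mu,$ it suffices to consider sequences $\va$ with entries in $\A_0.$
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume that $\mu$ is a probability measure. Let $z$ be its last marginal, and let $\bar f$ be the integral of $f$ with respect to $\mu(dw_0\cdots dw_{t-1}|w_t).$ Then $\Gamma(P^{\va}_{\mu,y},f)=\Gamma(P^{\va}_{z,y},\bar f),$ which proves continuity in the first coordinate.

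For a later coordinate, write $\va=(\va',\va''),$ where $\va''$ begins with that coordinate. Condition on the observations $o$ produced by $\va'.$ If $\gamma$ is their law, $y(o)$ is the last of them, and $\mu_o$ is the conditional law of the hidden trajectory, then
\[
\Gamma(P^{\va}_{\mu,y},f)=\int\Gamma\big(P^{\va''}_{\mu_o,y(o)},f(\,\cdot\,,o,\,\cdot\,)\big)\gamma(do).
\]
Neither $\gamma$ nor $\mu_o$ depends on $\va'',$ and dominated convergence applies.

(ii) Use induction on the number of entries of $\va$ outside $\A_0.$ Approximate one such entry by points of $\A_0$ and apply Theorem~\ref{th:closed}. Its first hypothesis is (i), and its second is the induction hypothesis.
\end{proof}

For $R\in\M(\W^{t+1}\times\Y),$ let $R^{\vb}$ be obtained from $R$ by further transitions with the actions $\vb.$ Its observed part consists of the $\Y$-coordinate of $R$ and the new observations. The next lemma plays the role that weak continuity of the filter plays in \cite{FKZ}.

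\begin{lemma}\label{l:transfer}
Let Assumption~\ref{Ass} hold, and let $R_n^{\vb}\Rightarrow R^{\vb}$ for every finite, possibly empty, sequence $\vb.$ Denote by $H_n(y)$ and $H(y)$ the conditional laws of the hidden part given $y$ under $R_n$ and $R.$ Let $V$ be a bounded Borel function on $\P(\W^{t+1})\times\Y$ such that $\mu_n\to_y\mu$ implies $V(\mu_n,y)\to V(\mu,y).$ Then
\[
\int V(H_n(y),y)\,dR_n\to\int V(H(y),y)\,dR.
\]
\end{lemma}

\begin{proof}
Put $\Delta_n(y):=|V(H_n(y),y)-V(H(y),y)|.$ Since $R_n\to R$ setwise, it suffices to show that $\int\Delta_ndR_n\to0$ along a subsequence of any given subsequence.

Let a probability measure $\nu$ dominate all $R_n,$ let $\varphi_n:=dR_n/d\nu,$ and take $\Theta$ from (F1). Define
\[
r_n:=\nu[\varphi_n],\qquad u_n:=\nu[\Theta(\varphi_n)],\qquad E_{n,L}:=\{y:\ r_n(y)\ge1/L,\ u_n(y)\le L\}.
\]
We have $R_n(r_n<1/L)\le1/L$ and $\nu(u_n>L)\le{\rm const}/L.$ By uniform integrability,
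\begin{equation}\label{eq:good}
\lim_{L\to\infty}\sup_nR_n(y\notin E_{n,L})=0.
\end{equation}

Let $\vb$ have entries in $\A_0,$ and let $B$ belong to a fixed countable algebra generating the Borel sets of hidden trajectories of the corresponding length. Let $d_n^y(\vb,B)$ be the quantity $d_n(\I_B)$ of Theorem~\ref{th:equiv} for the measures $P^{\vb}_{H_n(y),y}$ and $P^{\vb}_{H(y),y}.$ By (F2), their conditional distributions can be chosen Borel in $y.$ They then also serve as conditional distributions for $R_n^{\vb}$ and $R^{\vb}.$ Hence $\int r_n(y)d_n^y(\vb,B)\,d\nu\to0.$ By a diagonal choice, along a subsequence,
\[
r_n(y)\,d_n^y(\vb,B)\to0\quad\text{for all }(\vb,B),\text{ for $\nu$-almost every }y.
\]
After discarding another null set, we also have $H_n(y)=r_n(y)^{-1}\varphi_n(\cdot,y)\,\nu(\,\cdot\,|y)$ whenever $r_n(y)>0.$

Fix $L$ and such a $y.$ Suppose that $y\in E_{n,L}$ for infinitely many $n,$ and consider only these $n.$ Along them $d_n^y(\vb,B)\to0,$ and the densities of $H_n(y)$ with respect to $\nu(\,\cdot\,|y)$ are uniformly integrable. The empty sequence $\vb$ gives $H_n(y)\to H(y)$ on the generating algebra. Approximating Borel sets by sets of this algebra in the measure $\nu(\,\cdot\,|y)+H(y),$ we obtain setwise convergence. Theorem~\ref{th:equiv}(c) and Lemma~\ref{l:dense}(ii) now show that $H_n(y)\to_yH(y),$ so $\Delta_n(y)\to0$ along these $n.$

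Thus $\I_{E_{n,L}}\Delta_n\to0$ $\nu$-almost everywhere. By uniform integrability, $\int\I_{E_{n,L}}\Delta_ndR_n\to0.$ It remains to use \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
All four conditions hold if $\A$ is a singleton, so assume that it is not.

For $\mu\in\P(\W^{t+1}),$ use (F2) to factor $P^a_{\mu,y}$ into the law $R'(dy'|\mu,y,a)$ of the new observation and the conditional law $H_t(\mu,y,a,y')\in\P(\W^{t+2}).$ Put $\mu_0:=z$ and $\mu_{t+1}:=H_t(\mu_t,y_t,a_t,y_{t+1}).$ Under every policy, the conditional law of $(w_0,\ldots,w_{t+1},y_{t+1})$ given $(h_t,a_t)$ is $P^{a_t}_{\mu_t,y_t}.$ This is the usual reduction \cite{BS,Rh,Yu}, applied to the hidden trajectory.

Let a regular cost $C$ be a function of $(w_0,\ldots,w_T,h_T).$ Put $V_t(\mu,h_t):=\int C\,d\mu$ for $t\ge T.$ For $t<T$ define recursively
\begin{equation}\label{eq:dp}
\begin{aligned}
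G_t(\mu,h_t,a)&:=\int V_{t+1}\big(H_t(\mu,y_t,a,y'),h_t,a,y'\big)R'(dy'|\mu,y_t,a),\\
V_t(\mu,h_t)&:=\inf_{a\in\A}G_t(\mu,h_t,a).
\end{aligned}
\end{equation}
These equations also hold for $t\ge T,$ with $G_t=V_t,$ so the choice of $T$ is immaterial. Extend the functions to finite measures by positive homogeneity. Consider the property

\medskip
\noindent(L) \emph{For every regular cost, the functions $G_t$ are well defined, Borel, and lower semicontinuous in $a.$}
\medskip

\noindent If this holds from some epoch on, then (F3) provides Borel minimizers in \eqref{eq:dp} from that epoch on. Since $\E^\pi[V_{t+1}|h_t,a_t]=G_t\ge V_t,$ these minimizers give an optimal continuation, and $V_t$ is its cost. We prove that (a)$\Rightarrow$(L)$\Rightarrow$(c)$\Rightarrow$(a) and that (a)$\Rightarrow$(d)$\Rightarrow$(b)$\Rightarrow$(L).

\medskip
\emph{{\rm(a)} implies {\rm(L)}.} We may assume that $0\le C\le1.$ We show by backward induction that $G_t$ is Borel and continuous in $a,$ and that:
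\begin{itemize}
\item[(I)] $V_t(\mu,h_t)=\inf_j\int\alpha_j(\,\cdot\,,h_t)d\mu$ for countably many jointly Borel $\alpha_j$ with values in $[0,1];$
\item[(II)] $\mu_n\to_{y_t}\mu$ implies $V_t(\mu_n,h_t)\to V_t(\mu,h_t).$
\end{itemize}
Property (I) is the familiar representation of values by linear functionals \cite{SS}. All the assertions are clear for $t\ge T.$ Suppose that they hold for $t+1,$ and let $\alpha_j$ represent $V_{t+1}.$

Let $\sigma$ range over the maps from $\Y$ to the indices $j$ that take finitely many values and whose level sets belong to a fixed countable algebra generating $\B(\Y).$ There are countably many such maps. For any finite measure on $\Y,$ every Borel choice of an index agrees with one of them outside a set of arbitrarily small measure. Consequently,
\begin{equation}\label{eq:alpha}
G_t(\mu,h_t,a)=\inf_\sigma\int\!\!\int\alpha_{\sigma(y')}(w_0,\ldots,w_t,w',h_t,a,y')\,P(dw'dy'|w_t,y_t,a)\,d\mu.
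\end{equation}
So $G_t$ is Borel, and $G_t(\,\cdot\,,h_t,a)\in\K(\W^{t+1}).$

Let $a_n\to a.$ Past actions in the history affect $V_{t+1}$ only through $C.$ Hence $V_{t+1}(\,\cdot\,,h_t,a_n,\,\cdot\,)\to V_{t+1}(\,\cdot\,,h_t,a,\,\cdot\,)$ uniformly. By Lemma~\ref{l:dense}(i) and (II) for $t+1,$ Lemma~\ref{l:transfer} applies to this limit function with $R_n=P^{a_n}_{\mu,y_t}$ and $R=P^{a}_{\mu,y_t}.$ Therefore
\begin{equation}\label{eq:sepa}
G_t(\mu,h_t,a_n)\to G_t(\mu,h_t,a)\quad\text{for every }\mu\in\M(\W^{t+1}).
\end{equation}
In particular, the infimum in \eqref{eq:dp} may be taken over $\A_0,$ and \eqref{eq:alpha} gives (I).

Now let $\mu_n\to_{y_t}\mu.$ Lemma~\ref{l:transfer} with $R_n=P^{a}_{g\mu_n,y_t}$ and $R=P^{a}_{g\mu,y_t}$ gives
\begin{equation}\label{eq:sepz}
G_t(g\mu_n,h_t,a)\to G_t(g\mu,h_t,a)\quad\text{for all }a\in\A\text{ and bounded Borel }g\ge0.
\end{equation}
Taking $g=1,$ we get $\limsup_nV_t(\mu_n,h_t)\le V_t(\mu,h_t).$ For the opposite inequality, let $a_n$ minimize $G_t(\mu_n,h_t,\cdot).$ Pass to a subsequence along which $V_t(\mu_n,h_t)$ tends to its lower limit and $a_n$ converges to some $a.$ Relations \eqref{eq:sepa} and \eqref{eq:sepz} are the two hypotheses of Theorem~\ref{th:baire} for the functions $G_t(\,\cdot\,,h_t,a_n)$ and $G_t(\,\cdot\,,h_t,a).$ Thus
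\[
\liminf_nG_t(\mu_n,h_t,a_n)\ge G_t(\mu,h_t,a)\ge V_t(\mu,h_t).
\]
This proves (II) and completes the induction.

\medskip
\emph{{\rm(L)} implies {\rm(c)}.} Let regular costs $C^k$ with horizons $T_k$ increase to $C.$ The corresponding functions $G_t^k$ and $V_t^k$ increase to Borel limits $G_t$ and $V_t,$ and $G_t$ is lower semicontinuous in $a.$ Equations \eqref{eq:dp} pass to the limit. For the first this is monotone convergence. For the second, minima of an increasing sequence of lower semicontinuous functions on a compact set converge to the minimum of the limit.

Let $\pi^*$ use Borel minimizers of the functions $G_t.$ Then
\[
\E^{\pi^*}C^k=\E^{\pi^*}V^k_{T_k}\le\E^{\pi^*}V_{T_k}=V_0,
\]
so $\E^{\pi^*}C\le V_0.$ Every policy satisfies $\E^\pi C\ge V_0^k$ for all $k.$ Hence $\pi^*$ is optimal, and the optimal cost is $V_0=\lim_kV_0^k.$

\medskip
\emph{{\rm(c)} implies {\rm(a)}.} Fix $(z,y)$ and $\vb\in\A^{T-1},$ $T\ge1,$ and put $M^a:=P^{a,\vb}_{z,y}.$ Choose a continuous function $\chi:\A\to[0,1]$ that takes both values $0$ and $1.$ For a continuous $g\ge0$ and a Borel function $f$ with $|f|\le1,$ consider the admissible cost
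\begin{equation}\label{eq:bet}
g(a_0)+\sum_{t=1}^{T-1}\infty\cdot\I\{a_t\ne b_t\}+1-\chi(a_T)f(w_0,\ldots,w_T,y_1,\ldots,y_T),
\end{equation}
where $\infty\cdot0:=0.$ The least cost achievable with the first action $a$ is $g(a)+1-\Gamma(M^a,f).$ An optimal policy must choose $a_0$ among the minimizers of this function. By Lemma~\ref{l:lsc}, $\Gamma(M^a,f)$ is upper semicontinuous in $a.$

For $0\le f\le1,$ apply this to $f$ and $1-f.$ It follows that $M^a$ is setwise continuous in $a.$ Then every $\Gamma(M^a,f)$ is a supremum of continuous functions of $a,$ so it is also lower semicontinuous. This is (a).

\medskip
\emph{{\rm(a)} implies {\rm(d)}.} Fix $(z,y).$ Our strategic measures are strategic measures of the completely observable process with states $(w_t,y_t).$ By Sch\"al's theorem, it suffices to show that they form a closed set. Let $M$ belong to their closure. Then $y_0=y$ $M$-almost surely, and $\int C\,dM\ge V_0(z,y)$ for every regular $C.$ We disintegrate these inequalities, in the manner of Strassen \cite{Str}. Namely, we show that for all $t$ and every regular $C,$ $M$-almost surely,
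\begin{equation}\label{eq:str}
\E_M[C|h_t]\ge V_t(\mu_t,h_t),\qquad \E_M[C|h_t,a_t]\ge G_t(\mu_t,h_t,a_t).
\end{equation}

The first inequality holds for $t=0.$ Suppose that it holds at $t$ for all regular costs. Let $O$ belong to a countable base of $\A,$ let $r$ be rational, and let $\phi$ range over a countable dense set of nonnegative continuous functions vanishing outside $O.$ The regular cost $\phi(a_t)(C-r)$ has the function $\phi(a)(G_t-r)$ in place of $G_t.$ Hence $\E_M[\phi(a_t)(C-r)|h_t]\ge0$ for all these $\phi,$ for almost every $h_t$ such that $G_t(\mu_t,h_t,\cdot)\ge r$ on $O.$ For such $h_t$ it follows that $\E_M[C|h_t,a_t]\ge r$ almost surely on $\{a_t\in O\}.$ Since $G_t$ is lower semicontinuous in $a,$ varying $O$ and $r$ yields the second inequality.

Apply the second inequality to the costs $\pm f(w_0,\ldots,w_{t+1},y_{t+1}).$ It shows that under $M$ the conditional law of $(w_0,\ldots,w_{t+1},y_{t+1})$ given $(h_t,a_t)$ is $P^{a_t}_{\mu_t,y_t}.$ Next apply it to $\I_D(y_{t+1})C,$ with $D$ in a countable algebra generating $\B(\Y).$ This gives
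\[
\E_M[\I_D(y_{t+1})C\,|\,h_t,a_t]\ge\E_M[\I_D(y_{t+1})V_{t+1}(\mu_{t+1},h_{t+1})\,|\,h_t,a_t],
\]
and therefore the first inequality in \eqref{eq:str} at $t+1.$

The conditional laws just identified show that $w_0$ has law $z,$ that the transitions follow $P,$ and that $a_t$ is conditionally independent of $(w_0,\ldots,w_t)$ given $h_t.$ Thus $M$ is the strategic measure of the policy $\pi_t:=M(da_t|h_t).$

\medskip
\emph{{\rm(d)} implies {\rm(b)}.} The expectation of a regular cost is a continuous function on a compact set.

\medskip
\emph{{\rm(b)} implies {\rm(L)}.} Use backward induction. If (L) holds at the epochs after $t,$ then $V_{t+1}$ and $G_t$ are Borel by (F3). Fix $\mu\in\P(\W^{t+1})$ and $h_t,$ and let $z$ be the last marginal of $\mu.$ Freeze $h_t$ in $C,$ integrate with respect to $\mu(dw_0\cdots dw_{t-1}|w_t),$ and add $g(a_t)$ with $g\ge0$ continuous. The result is a regular cost for the process started at epoch $t$ from $(z,y_t).$ Given $w_t,$ the earlier hidden states are independent of the future. So the least cost achievable with the first action $a$ is $G_t(\mu,h_t,a)+g(a).$ By (b), this function attains its infimum. Lemma~\ref{l:lsc} shows that $G_t$ is lower semicontinuous in $a.$
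\end{proof}

We turn to additive costs. Write $x=(z,y),$ and let $q(dx'|x,a)$ be the law of the pair formed by the posterior distribution of $w_1$ and the observation $y_1.$ A \emph{one-step cost} is a Borel function $c:\W\times\Y\times\A\to[0,\infty]$ that is lower semicontinuous in $a.$ Put $\bar c(x,a):=\int c(w,y,a)z(dw).$ For $\beta\in(0,1],$ let $v_T(x)$ and $v(x)$ be the infima of the expectations of $\sum_t\beta^tc(w_t,y_t,a_t)$ over $T$ steps and over the infinite horizon.

\begin{theorem}\label{th:add}
In the setting of Theorem~\ref{th:main}, the following statements hold.
\begin{itemize}
\item[{\rm(i)}] Under Assumption~\ref{Ass}, for every one-step cost the functions $v_T$ and $v$ are Borel, $v_T\uparrow v,$ and
\[
v_{T+1}(x)=\min_{a}\Big\{\bar c(x,a)+\beta\!\int\! v_T\,dq(\cdot|x,a)\Big\},\qquad
v(x)=\min_{a}\Big\{\bar c(x,a)+\beta\!\int\! v\,dq(\cdot|x,a)\Big\}.
\]
The second minimum is attained by a Borel function of $x,$ and every such function defines a stationary optimal policy.
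\item[{\rm(ii)}] Suppose that optimal policies exist for all initial conditions and all finite sums $\sum_tc_t(w_t,y_t,a_t)$ of one-step costs. Then $P$ is setwise continuous in $a,$ and \eqref{eq:post} holds for sets $B$ that depend only on the last hidden state. In particular, if the hidden state never changes, then Assumption~\ref{Ass} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $c^k\uparrow c$ be as in \eqref{eq:reg}, and let $v_T^k$ be the value iterates for $c^k,$ with $v_0^k=0.$ Consider the regular cost $\sum_{t<T}\beta^tc^k.$ By backward induction in \eqref{eq:dp}, $V_t(\mu,h_t)$ equals the $\mu$-expectation of the cost already incurred plus $\beta^tv^k_{T-t}(z,y_t),$ where $z$ is the last marginal of $\mu.$ Thus $G_0=\bar c^k+\beta\int v^k_{T-1}dq.$ By (L), this function is Borel and lower semicontinuous in $a.$ It increases with $k$ and $T.$ As in the proof that (L) implies (c), minima commute with these limits, and the limits are the optimal costs. This gives the equations and $v_T\uparrow v.$ A Borel minimizer exists by (F3). Iterating the second equation and using $v\ge0$ shows that the corresponding stationary policy costs at most $v.$

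(ii) If $f$ depends only on $(w_T,y_T),$ then \eqref{eq:bet} is a sum of one-step costs, so $\Gamma(M^a,f)$ is upper semicontinuous in $a.$ For $T=1$ and Dirac priors this gives setwise continuity of $P$ in $a,$ and hence of every $M^a.$ Let $\xi_a:=M^a[\I_B(w_T)].$ By Fatou's lemma, the function
\[
\int\xi_a^2\,dM^a=2\int_0^1\Gamma\big(M^a,\I_B(w_T)-r\big)dr
\]
is upper semicontinuous in $a.$ We finish with a standard second-moment argument; compare \cite{CP}. For $a_n\to a,$
\[
\int(\xi_{a_n}-\xi_a)^2dM^{a_n}=\int\xi_{a_n}^2dM^{a_n}-\int\big(2\I_B(w_T)\xi_a-\xi_a^2\big)dM^{a_n}.
\]
The last integral tends to $\int\xi_a^2dM^a,$ so the left side tends to zero.
\end{proof}

\section{Particular Models and Examples}\label{s4}

For several classes of models, Assumption~\ref{Ass} can be checked in one step.

\begin{corollary}\label{c:one}
Assumption~\ref{Ass} holds if $P(\,\cdot\,|w,y,a)$ is continuous in total variation in $a$ for each $(w,y).$ It is equivalent to its part for length one in each of the following cases:
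\begin{itemize}
\item[{\rm(i)}] $P(\W\times\,\cdot\,|w,y,a)\ll\lambda(\,\cdot\,|y,a)$ for all $w,y,a,$ where $\lambda$ is a stochastic kernel;
\item[{\rm(ii)}] the hidden state never changes, and the law of the new observation depends only on $(w,a).$
\end{itemize}
\end{corollary}

\begin{proof}
The first statement follows from dominated convergence and \eqref{eq:basic}. In case (i), apply Theorem~\ref{th:dom} to each subsequent transition. In case (ii), the observations $o=(y_2,\ldots,y_T)$ are conditionally independent of $y_1$ given $w.$ Their law $\gamma$ and the posterior $z_o$ of $w$ given $o$ do not depend on the first action. Therefore $\Gamma(P^{a,\vb}_{z,y},f)=\int\Gamma(P^a_{z_o,y},f(\,\cdot\,,o))\gamma(do),$ and dominated convergence applies.
\end{proof}

For instance, the first statement covers the systems $w_{t+1}=F_1(w_t,a_t+\xi_t),$ $y_{t+1}=F_2(w_{t+1},\eta_t)$ with compact $\A\subset\R^d,$ arbitrary Borel maps $F_1$ and $F_2,$ and independent i.i.d.\ noise sequences, provided that $\xi_t$ has a density. If $\W$ is a singleton, Assumption~\ref{Ass} is Sch\"al's setwise condition. Case (ii) is sequential design of experiments. There the cost \eqref{eq:bet} with $T=1$ is additive. Hence, without any domination, solvability of all two-stage problems with bounded additive costs continuous in actions implies all the conditions of Theorem~\ref{th:main}.

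In the terminology of \cite{FKZSIAM}, a ${\rm POMDP}_2$ with a control-free channel has the transition probability $P(dw'dy'|w,a)=P_2(dw'|w,a)Q_2(dy'|w').$

\begin{corollary}\label{c:pomdp}
Fix a stochastic kernel $P_2$ on $\W$ given $\W\times\A.$
\begin{itemize}
\item[{\rm(i)}] If all the measures $Q_2(\,\cdot\,|w')$ are dominated by one $\sigma$-finite measure, then Assumption~\ref{Ass} holds if and only if $P_2$ is setwise continuous in $a.$
\item[{\rm(ii)}] Assumption~\ref{Ass} holds for every Borel space $\Y$ and every channel $Q_2$ if and only if $P_2$ is continuous in total variation in $a.$
\end{itemize}
\end{corollary}

\begin{proof}
(i) Necessity is clear. Conversely, setwise convergence of the laws of $(w_0,w_1)$ is Bayes convergence with a trivial observation. Theorem~\ref{th:dom} allows us to add $y_1$ and then all further transitions.

(ii) Sufficiency follows from Corollary~\ref{c:one}. For necessity, fix $w$ and $a_n\to a,$ and put $\gamma_n:=P_2(\,\cdot\,|w,a_n)$ and $\gamma:=P_2(\,\cdot\,|w,a).$ Let $\Y=\W\times\W,$ and let the channel display $w'$ and an independent sample from $\gamma$ in random order. Take the prior $\delta_w$ and $f:=\I\{w'=y^1\}-\I\{w'=y^2\}.$ For the measures $M^{a_n}$ and $M^a$ of length one,
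\[
\Gamma(M^{a_n},f)=\tfrac12\sup_D(\gamma_n\otimes\gamma-\gamma\otimes\gamma_n)(D)\ge\tfrac14\|\gamma_n-\gamma\|,\qquad\Gamma(M^a,f)=0.\qedhere
\]
\end{proof}

Thus, for the existence of optimal policies with compact actions, continuity in the hidden state can be removed from the total variation condition of \cite{KSY}. Continuity in the action cannot be weakened if all channels and all regular costs are to be covered.

In the examples, $\A=\{0\}\cup\{1/n:n\ge1\},$ $\Sigma=\{-1,1\}^{\mathbb N},$ and $m$ is the uniform measure on $\Sigma.$ For $\theta=\pm1,$ let $m^\theta_{1/n}$ be $m$ conditioned on the $n$th coordinate being $\theta,$ and let $m_0^\theta:=m.$ Changing the $n$th factor of a product measure by a density bounded uniformly in $n$ gives a setwise convergent sequence. Hence all the kernels below are setwise continuous in $a.$ Oscillations of this kind were used for counterexamples in \cite{FKZ,YL}.

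\begin{example}
\emph{A model that satisfies Assumption~\ref{Ass} and is neither dominated nor continuous in total variation.} Let $\W=\Y=\Sigma,$ and let the hidden state be constant. Under action $0,$ the observation is $w$ with each coordinate flipped independently with probability $1/4.$ Action $1/n$ differs only in transmitting coordinate $n$ exactly. States that differ in infinitely many coordinates have mutually singular observation laws, and the total variation distance between the laws under actions $1/n$ and $0$ does not depend on $n.$

Fix a prior and $B\in\B(\W),$ and let $M^a$ be the joint law of the state and one observation. Put $\xi:=M^0[\I_B],$ and let $\xi_k$ be its conditional expectation given the first $k$ observed coordinates. For $n>k,$ consider the signed measures $D\mapsto\int_{\W\times D}(\I_B-\xi_k)dM^a.$ The one for $a=0$ is obtained from the one for $a=1/n$ by the operator $\frac34{\rm Id}+\frac14J,$ where $J$ flips coordinate $n.$ The inverse operator $\frac32{\rm Id}-\frac12J$ has norm at most $2.$ Therefore
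\[
\limsup_n\int\big|M^{1/n}[\I_B]-\xi\big|\,dM^{1/n}\le3\int|\xi-\xi_k|\,dM^0\to0\quad\text{as }k\to\infty.
\]
By Corollary~\ref{c:one}(ii), Assumption~\ref{Ass} holds.
\end{example}

The remaining examples show that Assumption~\ref{Ass} cannot be weakened in four natural ways. When a model has several phases, the phase is a part of the state and is observed, so priors on different phases can be treated separately. The last phase is absorbing, and there are no observations other than those described. The \emph{guessing problem} has the additive cost $a_0+|a_T-(1+\theta)/2|,$ where $\theta=\pm1$ is a component of $w_T.$ After minimization over $a_T,$ its expectation is the mean of $a_0$ plus the probability of guessing $\theta$ incorrectly.

\begin{example}\label{ex:three}
(a) \emph{The length cannot be bounded.} Fix $N\ge1.$ From a state $*,$ the process moves to $(\theta,x),$ where $\theta$ is a fair sign and $x$ has law $m_a^\theta.$ This pair is then kept, and $x$ is displayed at transition $N+1.$ The convergence in Assumption~\ref{Ass} holds for all priors and all lengths up to $N.$ Indeed, from $*$ nothing but the phase is observed during this time, and in the later phases nothing depends on the actions. In the guessing problem from $*$ with $T=N+1,$ the least cost is $1/n$ for $a_0=1/n$ and $1/2$ for $a_0=0.$ There is no optimal policy.

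(b) \emph{Reachable priors do not suffice.} Keep the first transition of (a). Let the second transition keep $(\theta,x)$ and display a sequence with law $m_{1/n}^{x^n}$ under action $1/n,$ and with law $m$ under action $0.$ This observation is dominated, so by Theorem~\ref{th:dom} the convergence in Assumption~\ref{Ass} holds for the prior $\delta_*.$ It also holds for each posterior $z$ reachable at epoch $1,$ because $z(\,\cdot\,|x^n=\pm1)\to z$ setwise. After that it is trivial. Nevertheless, $a_0=a_1=1/n$ reveals $\theta,$ while $a_0=0$ reveals nothing about it. So the guessing problem with $T=2$ has no optimal policy. The assumption fails, for instance, at the unreachable prior under which $x=(\theta,\theta,\ldots).$

(c) \emph{Finitely supported priors do not suffice.} Let the hidden state $(\theta,x)$ be constant. The observation is $(s_{-1},s_1,u)\in\Sigma^3,$ where $s_\theta=x,$ and where $s_{-\theta}$ and $u$ are drawn independently from $m$ and $m_a^\theta.$ For a finitely supported prior, $(s_{-1},s_1)$ identifies the hidden state almost surely, by a rule that does not depend on the action. So \eqref{eq:post} holds. For the uniform prior, $(s_{-1},s_1)$ is independent of $\theta,$ and the guessing problem with $T=1$ has no optimal policy.
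\end{example}

\begin{example}\label{ex:filter}
\emph{Continuity of the posterior of the current state does not suffice, even for additive costs.} From $*,$ the process moves to $(k,x),$ where $k=0,1,2$ with probabilities $\frac12,\frac14,\frac14,$ and $x$ is independent of $k$ and has law $m_a^1.$ From $(k,x)$ it moves to the absorbing state $\theta,$ equal to $-1$ if $k=0$ and to $1$ otherwise. This transition displays independent variables $s^1,s^2,\ldots\in\{-1,1\}^2.$ The density of $s^j$ with respect to the uniform law is $1+x^j\langle e_k,\cdot\rangle,$ where
\[
e_0=(\tfrac14,\tfrac14),\qquad e_1=(\tfrac12,0),\qquad e_2=(0,\tfrac12),
\]
except that under action $1/n$ the vector $e_0$ is replaced by zero in the law of $s^n.$

Start from $*.$ Since $e_1+e_2=2e_0,$ the observations are independent of $\theta$ unless $a_0=a_1\ne0.$ For $a_0=a_1=1/n,$ the least error probability is $7/16.$ Hence the guessing problem with $T=2$ has the unattained infimum $7/16.$ The same independence proves \eqref{eq:post} for the prior $\delta_*$ and sets depending on the last hidden state, for all lengths greater than one. For length one it is setwise convergence.

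It remains to consider an arbitrary prior on the pairs $(k,x).$ Condition on all $s^j$ with $j\ne n;$ their joint law with $(k,x)$ is the same under actions $0$ and $1/n.$ Let $p_i$ and $\eta_i$ be the resulting conditional expectations of $\I\{k=i\}$ and $x^n\I\{k=i\}.$ Under action $0,$ the full posterior probability of $k=i$ is
\[
\xi_i=(p_i+\eta_i\langle e_i,s^n\rangle)/Z,
\]
where the normalizing factor $Z$ lies in $[\frac12,\frac32].$ By martingale convergence, $p_i\to\xi_i$ in $L^1$ as $n\to\infty.$ Therefore
\[
\langle p_l\eta_ie_i-p_i\eta_le_l,\,s^n\rangle=Z(p_l\xi_i-p_i\xi_l)\to0\quad\text{in }L^1.
\]
Each value of $s^n$ has conditional probability at least $1/8,$ and the vectors $e_i$ are pairwise linearly independent. Hence $p_l\eta_i\to0$ in $L^1$ for $i\ne l.$ Under action $1/n$ the posterior is given by the same formula with $e_0=0,$ so it differs from $(p_i)$ by at most a constant times $\sum_{i\ne l}p_l|\eta_i|.$ The joint law under $1/n$ is at most twice the law under $0.$ It follows that \eqref{eq:post} holds for $k,$ and thus for $\theta.$ So the necessary condition in Theorem~\ref{th:add}(ii) holds for all priors, but it is not sufficient.
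\end{example}

\begin{Remark}
For additive costs alone, Assumption~\ref{Ass} is not necessary in general. Let a hidden sign $\theta$ move to a single absorbing state, and let this transition display a sequence with law $m_a^\theta.$ The posterior of $\theta$ is discontinuous at $a=0.$ However, the posterior of the current state is constant from epoch $1$ on, so $q$ is setwise continuous in $a.$ The completely observable theory \cite{Sch} then provides optimal policies for all sums of one-step costs.
\end{Remark}

\end{document}
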